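# Sharp convergence bounds for a multiparametric family of Newton-like methods on logarithmic barriers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kumari and Parida stated a semilocal convergence theorem for a multiparametric family of third-order methods under a condition of Nesterov–Nemirovskii type. It requires an initial Newton decrement $\beta<3-2\sqrt2$. We determine how far this can be improved when the function is a linear term plus the logarithmic barrier of a polyhedron, a spectrahedron or a section of a hyperbolicity cone. On all these barriers Chebyshev's method converges for every $\beta<1$, and its worst decrement after one step is exactly $\beta^3$. On spectrahedra, no choice of parameters guarantees a decrement below $1-170(1-\beta)$ after one step. On polyhedra the corresponding lower bound is $1-4\sqrt{1-\beta}$, and an explicit member with infinitely many positive parameters attains it up to the constant. On polyhedra this member reaches decrement $\varepsilon$ in $\log_2\log\frac1{1-\beta}+\log_3\log\frac1\varepsilon+O(1)$ steps. This is optimal, up to an additive constant, among the members whose step stays in the domain whenever the decrement is below one. We also find the exact worst-case asymptotic error constant of every member on these barriers.

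*Keywords:* Multiparametric Newton-like methods, Nesterov–Nemirovskii condition, Newton decrement, Hyperbolic barrier, Majorizing sequence, Lower bounds.

*2010 MSC:* 65H10, 90C25, 90C51.

## 1. Introduction

Let $f$ be a smooth function with positive definite Hessian on an open convex set $\Omega\subseteq\mathbb R^k$. We consider the equation

$$f'(w)=0. \tag{1.1}$$

Write $\|x\|_w=(f''(w)[x,x])^{1/2}$ for the local norm, $u(w)=-f''(w)^{-1}f'(w)$ for the Newton step and $\lambda(w)=\|u(w)\|_w$ for the Newton decrement. Following Gander [4], Hernández and Romero [9] studied the modified Newton-like (MNL) methods. For (1.1) they read

$$w_{n+1}=w_n+\Big[I+\tfrac12L_n+\sum_{m\ge2}S_mL_n^m\Big]u(w_n),\qquad L_n=-f''(w_n)^{-1}f'''(w_n)[u(w_n)]. \tag{1.2}$$

The choices $S_m=0$, $S_m=2^{-m}$ and $S_m=\frac12$ give the Chebyshev, Halley and super-Halley methods. Third-order corrections of this kind are used in conic optimization software [2, 3].

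Kumari and Parida [11] analysed (1.2) by means of the majorant condition of Ling and Xu [13]. Their Theorem 3.8 concerns self-concordant functions. With its constant $\mu$ equal to one, and in the norm $\|\cdot\|_{w_0}$, it assumes $\|f'''(w_0)\|\le2$ and

$$\|f'''(v)-f'''(w)\|\le\frac2{(1-\|v-w\|-\|w-w_0\|)^3}-\frac2{(1-\|w-w_0\|)^3} \tag{1.3}$$

for $\|v-w\|+\|w-w_0\|<1$. It asserts cubic convergence when $\lambda(w_0)<3-2\sqrt2\approx0.17$. The standard examples satisfying these assumptions are the logarithmic barriers of linear, semidefinite and hyperbolic programming (Lemma 1.3). We ask how much more is true for them, and what no choice of the parameters can achieve.

Newton's method is better understood. For self-concordant functions one has $\lambda(w_1)\le\lambda(w_0)^2/(1-\lambda(w_0))^2$ when $\lambda(w_0)<1$ [14]. Hildebrand [10] found the exact worst case of a full or damped Newton step on that class; see also [17]. The closest earlier result to ours is the estimate $\lambda(w_1)\le\lambda(w_0)^2$ for $\lambda(w_0)<1$. It is due to Roos and Vial [16] for polyhedra, and it also holds for spectrahedra [7]. We know of no earlier estimate of this kind for a third-order method, and of no lower bound on these classes that covers the whole family (1.2).

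In this article we prove that Chebyshev's method satisfies $\lambda(w_1)\le\lambda(w_0)^3$ on every hyperbolic barrier when $\lambda(w_0)<1$. We then show what the other parameters can add when $\lambda(w_0)$ is close to one. On spectrahedra they can enlarge the guaranteed gap $1-\lambda(w_1)$ only by a bounded factor. On polyhedra they can raise it to the order of $\sqrt{1-\lambda(w_0)}$, and no further. The upper bounds are proved for barriers, not for every function admitted in [11]. The lower bounds use barriers in one or two variables, so they hold for that larger class too.

Two ideas are borrowed. We estimate the new decrement through a trial dual vector, as in [16]. We pass from matrices to hyperbolic polynomials through the Helton–Vinnikov theorem, as Renegar and Sondjaja did in [15].

Subsection 1.1 fixes the notation and recalls known facts. Section 2 contains the main theorem, followed by error estimates and step counts. Section 3 treats particular members of the family, and Section 4 concludes.

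### 1.1. *Notation and auxiliary results*

Let $p$ be a real polynomial on $\mathbb R^k$. Suppose that at some point $w$ we have $p(w)>0$ and, for every $x$, the polynomial $t\mapsto p(w+tx)$ has only real zeros. Let $\Omega$ be the component of $\{p>0\}$ that contains $w$. By Gårding's theory [5, 8], $\Omega$ is convex and $p$ has the same property at every point of $\Omega$. The set $\Omega$ is a section of a hyperbolicity cone, and $-\log p$ is its hyperbolic barrier [6].

Let $\mathcal H$ be the class of functions

$$f=\ell-\log p\quad\text{on }\Omega,\qquad \ell\text{ linear},\quad f''\text{ positive definite},$$

with any dimension and degree. In the subclass $\mathcal S$ (spectrahedra), $p$ is the determinant of an affine symmetric matrix function that is positive definite on $\Omega$. In the subclass $\mathcal P$ (polyhedra), this matrix is diagonal. Thus $\mathcal P\subset\mathcal S\subset\mathcal H$.

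When studying one step, we translate its starting point to $0$. We let $V$ be $\mathbb R^k$ with the inner product $\langle x,y\rangle=f''(0)[x,y]$, and we write $u=u(0)$ and $\beta=\|u\|$. Define self-adjoint operators $M_x$ on $V$ by

$$\langle M_xy,z\rangle=-\tfrac12f'''(0)[x,y,z],\qquad M=M_u .$$

Note that $M_xy=M_yx$. A step of (1.2) is

$$w_+=w+h(M)u,\qquad h(t)=1+t+\sum_{m\ge2}2^mS_mt^m . \tag{1.4}$$

We call $h$ a *member* of the family if the $S_m$ are real and the series has positive radius of convergence. Since $M$ is self-adjoint, (1.4) also makes sense for any real function $h$ defined on its eigenvalues. If the step is undefined or $w_+\notin\Omega$, we set $\lambda(w_+)=+\infty$. For a class $\mathcal C$ put

$$\Phi_{\mathcal C}(h,\beta)=\sup\{\lambda(w_+):\ f\in\mathcal C,\ w\in\Omega,\ \lambda(w)=\beta\},\qquad \phi(t)=1-(1-t)h(t).$$

**Lemma 1.1** ([8, 12]). *For $x,y\in V$ there are real symmetric matrices $X,Y$ with $p(sx+ty)=p(0)\det(I+sX+tY)$ for all $s,t$.*

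We say that $(X,Y)$ *represents* $(x,y)$. Differentiation gives

$$\langle x,y\rangle=\operatorname{tr}XY,\qquad \|y\|^2=\operatorname{tr}Y^2,\qquad \langle M_xy,y\rangle=\operatorname{tr}XY^2. \tag{1.5}$$

Write $p(tx)=p(0)\prod_i(1+t\xi_i)$, and let $J(x)$ be the smallest interval containing $0$ and all the $\xi_i$. Then $\sum\xi_i^2=\|x\|^2$, and the spectrum of $X$ lies in $J(x)$. Hence $\|M_x\|\le\|x\|$. Moreover, $x\in\Omega$ if and only if $J(x)\subset(-1,\infty)$.

**Lemma 1.2** ([14, Section 4.1]). *Let $f$ be a closed standard self-concordant function with positive definite Hessian. If $\lambda(w)<1$ at some point, then $f$ has a unique minimizer $\sigma$, and $\|\sigma-w\|_w\le\lambda(w)/(1-\lambda(w))$. If $r=\|\sigma-w\|_w<1$, then $\|\sigma-w\|_\sigma\le r/(1-r)$.*

**Lemma 1.3.** *Every $f\in\mathcal H$ is closed and standard self-concordant. At every $w_0\in\Omega$ it satisfies $\|f'''(w_0)\|\le2$ and (1.3).*

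**Proof.** Take $w_0=0$. For $j\ge2$,

$$|f^{(j)}(0)[x,\dots,x]|=(j-1)!\,\Big|\sum\xi_i^j\Big|\le(j-1)!\,\|x\|^j .$$

The case $j=3$ is self-concordance, and $f\to\infty$ at $\partial\Omega$. By Banach's theorem [1], a symmetric multilinear form on a Hilbert space has the same norm as its restriction to the diagonal. So $\|f^{(j)}(0)\|\le(j-1)!$. If $\|x\|<1$, then $p(tx)$ has no complex zero with $|t|\le1$, and Taylor expansion gives $\|f^{(4)}(x)\|\le6(1-\|x\|)^{-4}$. Integration from $w$ to $v$ yields (1.3). □

## 2. Main Result

Put $\kappa=1/256$ and

$$h_C(t)=1+t,\qquad h_*(t)=1+t+\frac{\kappa t^2}{\sqrt{1-t}} .$$

The member $h_C$ is Chebyshev's method. The member $h_*$ has the positive parameters $S_m=\frac1{16}\binom{2m-4}{m-2}8^{-m}$.

**Theorem 2.1.** *Let $0<\beta<1$.*

*(i) $\Phi_{\mathcal C}(h_C,\beta)=\beta^3$ for $\mathcal C=\mathcal P,\mathcal S,\mathcal H$.*

*(ii) $\Phi_{\mathcal P}(h_*,\beta)=\beta^3\big(1-\kappa\sqrt{1-\beta}\,\big)$.*

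*(iii) For every real function $h$,*

$$\Phi_{\mathcal P}(h,\beta)\ge1-4\sqrt{1-\beta},\qquad \Phi_{\mathcal S}(h,\beta)\ge1-170(1-\beta).$$

*Consequently, $1-\inf_h\Phi_{\mathcal C}(h,\beta)$ lies between constant multiples of $\sqrt{1-\beta}$ for $\mathcal C=\mathcal P$. It lies between constant multiples of $1-\beta$ for $\mathcal C=\mathcal S$ and $\mathcal C=\mathcal H$.*

**Remark 2.2.** The restriction $\beta<1$ cannot be relaxed for any method, because $f(x)=-\log x$ has $\lambda\equiv1$ and no minimizer. Part (iii) holds for each $\beta$ separately and needs no regularity of $h$. It therefore covers methods that choose their parameters after computing the decrement.

The proof needs several lemmas. The first shows that, along a segment, the Hessian of a hyperbolic barrier has the same form as that of a polyhedral barrier.

**Lemma 2.3.** *Let $f\in\mathcal H$ and $d\in\Omega$. There are a Hilbert space $\mathcal K\supseteq V$, with orthogonal projection $P$ onto $V$, and a self-adjoint operator $D$ on $\mathcal K$ with spectrum in $J(d)$, such that $PD|_V=M_d$ and*

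$$f''(td)[y,y]=\|(I+tD)^{-1}y\|^2\qquad(y\in V,\ 0\le t\le1). \tag{2.1}$$

**Proof.** Let $(X,Y)$ represent $(d,y)$, with $X=\operatorname{diag}(\xi_i)$. Let $\nu_{ij}$ be the uniform probability measure on the segment between $\xi_i$ and $\xi_j$, or the point mass if they coincide. Put $\nu_y=\sum_{i,j}Y_{ij}^2\nu_{ij}$. Then

$$f''(td)[y,y]=\sum_{i,j}\frac{Y_{ij}^2}{(1+t\xi_i)(1+t\xi_j)}=\int_{J(d)}\frac{d\nu_y(s)}{(1+ts)^2}.$$

Expanding in $t$ shows that each moment of $\nu_y$ is a quadratic form in $y$. A signed measure on a compact interval is determined by its moments. Hence, by polarization, $\nu_y=\langle\nu y,y\rangle$ for a measure $\nu$ whose values are positive semidefinite operators on $V$. Its total mass is $I$.

As in Naimark's dilation, let $\mathcal K=L^2(\nu)$, identify $V$ with the constant functions, and let $D$ be multiplication by $s$. This gives (2.1). Differentiating (2.1) at $t=0$ gives $PD|_V=M_d$. □

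For $f\in\mathcal P$ the model is explicit. Write $p(x)=p(0)\prod_{i=1}^r(1+x_i)$, where the $x_i$ are linear forms in $x$. They embed $V$ isometrically in $\mathcal K=\mathbb R^r$. Then $D=\operatorname{diag}(d_i)$, and $M_xy=P(xy)$ with the product taken coordinatewise. In all cases we write $Q=I-P$.

**Lemma 2.4.** *Let $d=h(M)u$, and let $D$ be a bounded self-adjoint operator on $\mathcal K\supseteq V$ with $PD|_V=M_d$. For $\tau>0$ put*

$$b=QDu,\qquad E=I+D-\tau I,\qquad R=d-(I+D)(u-b/\tau).$$

*(a) $R=-\phi(M)u+Eb/\tau$.*

*(b) If $0\le\phi\le\omega$ on $[-\beta,\beta]$ and $\|EQ\|^2\le\omega\tau$, then $\|R\|\le\omega\beta$.*

*(c) If $d\in\Omega$ and $D$ is as in Lemma 2.3, then $f'(d)[y]=\langle R,(I+D)^{-1}y\rangle$ for $y\in V$. In particular $\lambda(d)\le\|R\|$.*

**Proof.** We have $Du=M_du+b=Md+b$ and $d-u-Md=-\phi(M)u$. This gives (a).

For (b), put $z=Eb/\tau$. Since $b\perp V$,

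$$\langle z,u\rangle=\frac{\langle b,Du\rangle}\tau=\frac{\|b\|^2}\tau,\qquad \|z\|^2\le\frac{\omega\|b\|^2}\tau=\omega\langle z,u\rangle .$$

Thus $z$ lies in the ball with centre $\omega u/2$ and radius $\omega\beta/2$. By the spectral theorem, $\phi(M)u$ lies in the same ball. Their distance is therefore at most $\omega\beta$.

For (c), integrate the polarized form of (2.1):

$$f'(d)[y]=-\langle u,y\rangle+\int_0^1\langle(I+tD)^{-2}d,y\rangle\,dt=\langle(I+D)^{-1}d-u+b/\tau,\ y\rangle .$$

The right side equals $\langle R,(I+D)^{-1}y\rangle$. Finally, $\|(I+D)^{-1}y\|=\|y\|_d$ and $\lambda(d)=\max_{y\ne0}f'(d)[y]/\|y\|_d$. □

Next we locate the spectrum of Chebyshev's step.

**Lemma 2.5.** *Let $f\in\mathcal H$, $0<\beta<1$ and $d^0=u+Mu$. Then $d^0\in\Omega$. Moreover, there are $\tau\in(\frac12,2]$ and $\rho\ge0$ with*

$$1+J(d^0)\subseteq[\tau-\rho,\tau+\rho],\qquad \rho^2\le\beta^2\big(\tau-\tfrac1{32}\big).$$

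**Proof.** Put $a=Mu$, and let $(U,Y)$ represent $(u,a)$. By (1.5),

$$\operatorname{tr}Y^2=\langle M_uu,a\rangle=\langle M_au,u\rangle=\operatorname{tr}YU^2 .$$

Hence $W=Y-U^2/2$ satisfies $\operatorname{tr}W^2=\frac14\operatorname{tr}U^4$.

Let $\beta c$ and $\beta s$ be the Frobenius norms of the positive and negative parts of $U$. Let $\beta^2\omega_1$ and $\beta^2\omega_2$ be those of $W$. Then

$$c^2+s^2=1,\qquad \omega_1^2+\omega_2^2\le\tfrac14(c^4+s^4)\le\tfrac14 .$$

The vector $d^0$ corresponds to the matrix $U+U^2/2+W$, and $t+t^2/2$ increases on $[-1,1]$. Therefore $J(d^0)\subseteq[-B,A]$, where

$$A=\beta c+\tfrac12\beta^2c^2+\beta^2\omega_1,\qquad B=\beta s-\tfrac12\beta^2s^2+\beta^2\omega_2 .$$

We have $0\le A\le2$ and $0\le B\le\frac12+\frac12\beta^2<1$. So $d^0\in\Omega$. Take $\tau=1+(A-B)/2$ and $\rho=(A+B)/2$. It remains to prove

$$G:=\beta^{-2}(A+B)^2-2(A-B)\le\tfrac{31}8 .$$

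Introduce the real numbers

$$x=c+s,\quad y=c-s,\quad z=\tfrac12xy,\quad r=\omega_1+\omega_2,\quad q=\omega_2-\omega_1 .$$

They satisfy $x^2+y^2=2$, $|y|\le1$, $|z|\le\frac12$, $q\le\frac12$ and $r^2+q^2\le\frac14+z^2$. Also $A+B=\beta x+\beta^2(z+r)$ and $A-B=\beta y+\beta^2(\frac12-q)$. Substitution gives

$$G=2+2\beta xr+\big(-y^2-\beta y^3+\beta^2T\big),\qquad T=(z+r)^2+2q-1 . \tag{2.2}$$

Put $v=2cs\in[0,1]$. Since $v^3\ge v^2-v/4$,

$$(2xr)^2\le x^2(1+x^2y^2)=2+2v-v^2-v^3\le2+\tfrac94v-2v^2\le\tfrac{337}{128}<\big(\tfrac{13}8\big)^2 .$$

It now suffices to show that the bracket in (2.2) is at most $\frac14$.

If $y\le0$, then $z\le0$ and $0\le r\le\frac12+|z|$. So $|z+r|\le\frac12$ and $T\le\frac14$. Also $-y^2-\beta y^3\le0$, and the bound follows.

If $y\ge0$, we use $2q-1\le2q^2-\frac12\le2z^2-2r^2$. It gives

$$T\le4z^2-(r-z)^2\le2y^2-y^4\le y^2+\tfrac14,$$

and the bound follows again. Hence $G\le2+\frac{13}8+\frac14=\frac{31}8$. □

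The next lemma is special to polyhedra. The vector $v$ in it can be arbitrarily long when $\beta$ is close to one, yet multiplication by $v$ stays bounded on $V^\perp$.

**Lemma 2.6.** *Let $f\in\mathcal P$, $0<\beta<1$ and $v=\chi(M)u$, where $\chi(t)=t^2/\sqrt{1-t}$. Then $\|\operatorname{diag}(v_i)\,Q\|\le2\beta^2$.*

**Proof.** Choose $j$ with $|v_j|$ maximal, and put $\eta^2=\sum_{i\ne j}v_i^2$. We have $\|Mv\|=\|P(uv)\|\le\beta|v_j|$. Hence

$$\eta^2\le\|v\|^2-\beta^{-2}\|Mv\|^2=\beta^{-2}\big\langle(\beta^2I-M^2)\chi(M)^2u,u\big\rangle\le\max_{|t|\le\beta}(1+t)t^4\le2\beta^4 .$$

If $z\in V^\perp$, then $v_jz_j=-\sum_{i\ne j}v_iz_i$. So $|v_jz_j|\le\eta\|z\|$, and $\|vz\|^2\le2\eta^2\|z\|^2$. □

The last two lemmas contain the examples behind the lower bounds. In both, $h$ is an arbitrary real function and $0<\beta<1$.

**Lemma 2.7.** *(a) For $|t|\le\beta$ there is an instance in $\mathcal P$ with $\lambda(w)=\beta$ and*

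$$\lambda(w_+)\ge\big|1-(1-t)(1+th(t))\big|.$$

*Its step is undefined if $h(t)$ is undefined.*

*(b) Suppose that $w_+\in\Omega$ whenever $f\in\mathcal P$ and $\lambda(w)=\beta$. Then*

$$h(t)<\sqrt{\frac2{\beta(\beta-t)}}\qquad(0\le t<\beta).$$

**Proof.** (a) Let $u_1=t$ and $u_2=\sqrt{\beta^2-t^2}$. Take $f=\sum_{i=1}^2\big((1-u_i)x_i-\log x_i\big)$ and $w=(1,1)$. There the Hessian is $I$, the Newton step is $(u_1,u_2)$, and $M=\operatorname{diag}(u_1,u_2)$. The first coordinate of $w_+$ is $1+th(t)$. The claim follows from $\lambda(x)^2=\sum_i(1-(1-u_i)x_i)^2$.

(b) Choose $c\ge s>0$ with $c^2+s^2=1$ and $c^3-s^3=t/\beta$. Take

$$f(x)=(c-s-\beta)x-\log(1+cx)-\log(1-sx),\qquad w=0. \tag{2.3}$$

Then $f''(0)=1$, $u=\beta$ and $M=t$. The condition $w_+\in\Omega$ requires $\beta s\,h(t)<1$. Since $1+cs\ge c+s$, we have $t/\beta=(c-s)(1+cs)\ge1-2s^2$. Thus $s^2\ge(\beta-t)/(2\beta)$, which proves (b). □

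**Lemma 2.8.** *Let $\delta=1-\beta<1/170$. Suppose that $\lambda(w_+)<1$ whenever $f\in\mathcal S$ and $\lambda(w)=\beta$. Then $h(1-5\delta/3)<100$.*

**Proof.** Put $c=1-2\delta$ and $s=\sqrt{\beta^2-c^2}$, so that $s^2=\delta(2-3\delta)\ge\frac95\delta$. Take

$$f(x,y)=(1-c)x-sy-\log\big(x-\tfrac13y^2\big)-\log\big(1-\tfrac16y^2\big),\qquad w=(1,0).$$

This function is in $\mathcal S$. The corresponding matrix is

$$\begin{pmatrix}x&y/\sqrt3\\ y/\sqrt3&1\end{pmatrix}\oplus(1+y/\sqrt6)\oplus(1-y/\sqrt6).$$

At $w$ the Hessian is $I$, the Newton step is $u=(c,s)$, and

$$M=\begin{pmatrix}c&s/3\\ s/3&c/3\end{pmatrix}=\frac{2c}3I+\frac\beta3F,\qquad F=\frac1\beta\begin{pmatrix}c&s\\ s&-c\end{pmatrix}.$$

Here $F^2=I$ and $Fu=(\beta,0)$. The eigenvalues of $M$ are $t_+=1-\frac53\delta$ and $t_-=\frac13-\delta$. With $h_\pm=h(t_\pm)$, the point $w_+=(x,y)$ is given by

$$x=1+\big(1-\tfrac32\delta\big)h_+-\tfrac12\delta h_-,\qquad y=\tfrac12(h_++h_-)s .$$

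Lemma 2.7(a) and the hypothesis give $0<(1-t_-)(1+t_-h_-)<2$. Hence $-4<h_-<7$.

Suppose that $h_+\ge100$. Then $4\le x\le1+h_+$ and $y\ge\frac12(h_+-4)s$. Since $w_+\in\Omega$, we have $y^2<6$. So $Z=x-y^2/3$ lies in $[2,1+h_+]$.

Put $\iota=(1-y^2/6)^{-1}\ge1$. In terms of the linear forms $dZ=dx-\frac23y\,dy$ and $dy$ at $w_+$,

$$f'=\Big(2\delta-\frac1Z\Big)dZ+\Big(\frac43\delta y-s+\frac{\iota y}3\Big)dy,\qquad f''=\frac{dZ^2}{Z^2}+\Big(\frac2{3Z}+\frac{\iota^2}3\Big(1+\frac{y^2}6\Big)\Big)dy^2 .$$

The coefficient of $dy^2$ is at most $\iota^2$. The coefficient of $dy$ is at least $\iota(y/3-s)\ge\iota s(h_+-10)/6$. Therefore

$$\lambda(w_+)^2\ge(1-2\delta Z)^2+\frac{s^2(h_+-10)^2}{36}\ge1+\delta\Big[\frac{(h_+-10)^2}{20}-4(1+h_+)\Big].$$

The bracket is positive for $h_+\ge100$. This contradicts the hypothesis. □

### 2.1. *Proof of Theorem 2.1*

**Proof.** First consider $f(x)=x-\log x$, which lies in $\mathcal P$ and has $\lambda(x)=|1-x|$. At $x=1-t$ we have $M=t$, and

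$$x_+=x\,(1+th(t)),\qquad 1-x_+=t\,\phi(t). \tag{2.4}$$

For $h_C$ and $h_*$ we have $\phi(t)=t^2$ and $\phi(t)=t^2(1-\kappa\sqrt{1-t})$, respectively. Taking $t=\beta$ shows that the values in (i) and (ii) are attained.

(i) Let $f\in\mathcal H$. By Lemma 2.5, $d^0\in\Omega$. Take $D$ from Lemma 2.3 and $\tau,\rho$ from Lemma 2.5. Then $\|E\|^2\le\rho^2\le\beta^2\tau$. Lemma 2.4 with $\omega=\beta^2$ gives $\lambda(d^0)\le\beta^3$.

(ii) Let $f\in\mathcal P$ and $0\le\theta\le\kappa$. Consider the weight $1+t+\theta\chi(t)$. Its step is $d=d^0+\theta v$, with $v$ as in Lemma 2.6. Its function $\phi(t)=t^2(1-\theta\sqrt{1-t})$ takes values in $[0,\omega]$ on $[-\beta,\beta]$, where $\omega=\phi(\beta)\ge(1-\kappa)\beta^2$.

Let $D=\operatorname{diag}(d_i)$, and take $\tau,\rho$ from Lemma 2.5. By Lemma 2.6, $\|EQ\|\le\rho+2\kappa\beta$. Since $\rho\le\sqrt2\,\beta$, $\tau\le2$ and $\frac1{32}=8\kappa$,

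$$\|EQ\|^2\le\beta^2\big(\tau-8\kappa+4\sqrt2\,\kappa+4\kappa^2\big)\le\beta^2(\tau-2\kappa)\le\omega\tau .$$

Lemma 2.4(b), which does not require $d\in\Omega$, gives $\|R\|\le\omega\beta<1$.

If some $d_i$ were equal to $-1$, the definition of $R$ would give $R_i=-1$. So no coordinate of $d$ takes the value $-1$ as $\theta$ runs from $0$ to $\kappa$. As $d^0\in\Omega$, it follows that $d\in\Omega$ for all these $\theta$. Lemma 2.4(c) with $\theta=\kappa$ proves (ii).

(iii) Put $\delta=1-\beta$. For the first bound we may assume $\delta<1/16$ and $\Phi_{\mathcal P}(h,\beta)<\infty$. At $t=1-2\delta$, Lemma 2.7(b) gives $th(t)<\sqrt{2/\delta}$. By Lemma 2.7(a),

$$\Phi_{\mathcal P}(h,\beta)\ge1-2\delta\big(1+\sqrt{2/\delta}\,\big)\ge1-4\sqrt\delta .$$

For the second bound we may assume $\delta<1/170$ and $\Phi_{\mathcal S}(h,\beta)<1$. Lemma 2.8 and Lemma 2.7(a) at $t=1-5\delta/3$ give

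$$\Phi_{\mathcal S}(h,\beta)\ge1-\tfrac53\cdot101\,\delta\ge1-170\,\delta .$$

The last assertion of the theorem follows by comparing (iii) with (i) and (ii). □

We now pass from one step to the whole iteration.

**Theorem 2.9.** *Let either $f\in\mathcal H$ and $h=h_C$, or $f\in\mathcal P$ and $h=h_*$. Suppose that $\lambda(w_0)\le\beta<1$, and put $\alpha_0=\beta$ and $\alpha_{n+1}=\alpha_n\phi(\alpha_n)$. Then the sequence (1.2) is well defined, stays in $\Omega$ and converges to the unique solution $\sigma$ of (1.1). For all $n\ge0$,*

$$\lambda(w_n)\le\alpha_n\le\beta^{3^n},\qquad \|\sigma-w_n\|_{w_n}\le\frac{\alpha_n}{1-\alpha_n}.$$

*The two bounds in terms of $\alpha_n$ are attained for every $n$ by $f(x)=x-\log x$ and $w_0=1-\beta$.*

**Proof.** In both cases $t\phi(t)$ is increasing on $[0,1)$ and at most $t^3$. Apply Theorem 2.1 inductively, and then Lemma 1.2. In the example, (2.4) gives $w_n=1-\alpha_n$, while $\sigma=1$ and $\|x\|_w=|x|/w$. □

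Let $N_{\mathcal C}(h,\beta,\varepsilon)$ be the least $n$ with the following property: for all $f\in\mathcal C$ and all $w_0$ with $\lambda(w_0)\le\beta$, the iterates exist in $\Omega$ and $\lambda(w_m)\le\varepsilon$ for $m\ge n$. It is $\infty$ if there is no such $n$. Put

$$\Lambda(\beta,\varepsilon)=\log_2\log\frac1{1-\beta}+\log_3\log\frac1\varepsilon .$$

**Theorem 2.10.** *(i) For $0<\varepsilon<\beta<1$, we have $N_{\mathcal H}(h_C,\beta,\varepsilon)=\lceil\log_3(\log\varepsilon/\log\beta)\rceil$.*

*(ii) As $\beta\to1$ and $\varepsilon\to0$, we have $N_{\mathcal P}(h_*,\beta,\varepsilon)=\Lambda(\beta,\varepsilon)+O(1)$.*

*(iii) Let $h$ be a member such that $w_+\in\Omega$ whenever $f\in\mathcal P$ and $\lambda(w)<1$. Then $N_{\mathcal P}(h,\beta,\varepsilon)\ge\Lambda(\beta,\varepsilon)-O(1)$ as $\beta\to1$ and $\varepsilon\to0$. The constant may depend on $h$.*

*(iv) Let $h$ be a real function such that $\lambda(w_+)<1$ whenever $f\in\mathcal S$ and $\lambda(w)<1$. Then*

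$$N_{\mathcal S}\big(h,\beta,\tfrac12\big)\ge\log_{101}\frac1{102(1-\beta)} .$$

**Proof.** Put $\delta=1-\beta$. Part (i) follows from Theorem 2.9, since $\alpha_n=\beta^{3^n}$ for $h_C$.

(ii) For $h_*$ we have $1-\alpha_{n+1}\ge\kappa\sqrt{1-\alpha_n}$, and so $1-\alpha_n\ge\kappa^2\delta^{2^{-n}}$. After $\lceil\log_2\log_2(1/\delta)\rceil$ steps, $\alpha_n\le1-\kappa^2/2$. After $j$ further steps the bound is at most $\exp(-3^j\kappa^2/2)$. This proves the upper estimate. The lower estimate is a case of (iii).

(iii) By Lemma 2.7(a), the series $h$ converges on $(-1,1)$. Letting $\beta\to1$ in Lemma 2.7(b) gives $h(t)\le\sqrt{2/(1-t)}$ on $[0,1)$.

Take $f(x)=-\log(1-x^2)$. Direct computation gives

$$\lambda(x)^2=\frac{2x^2}{1+x^2},\qquad 1-M=\frac{1-x^2}{(1+x^2)^2},\qquad x_+=\Psi(x):=x-h(M)\,\frac{x(1-x^2)}{1+x^2}.$$

Since $\lambda<1$ everywhere, $\Psi$ is a continuous map of $(-1,1)$ into itself. The bound on $h$ yields

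$$1-\Psi(x)\le3\sqrt{1-x}\qquad(0\le x<1). \tag{2.5}$$

Near zero, $M=3x^2+O(x^4)$. So every member satisfies

$$\Psi(x)=-x^3+O(x^5). \tag{2.6}$$

Choose $x_*\in(0,\frac12]$ such that $|x|^3/4\le|\Psi(x)|\le|x|$ for $|x|\le x_*$.

Let $\delta\le1/18$ and $x_0=1-2\delta$. Since $1-\lambda(x)\ge(1-x)/2$ on $[0,1)$, every point of $[0,x_0]$ has decrement at most $\beta$. Let $n_1$ be the largest integer with $\delta^{2^{-n_1}}\le1/18$. Then $n_1=\log_2\log(1/\delta)+O(1)$. By (2.5) and induction,

$$1-\Psi^n(x_0)\le9\,\delta^{2^{-n}}\le\tfrac12\qquad(n\le n_1).$$

As $\Psi^{n_1}(0)=0$, continuity gives a starting point $x'\in[0,x_0]$ with $\Psi^{n_1}(x')=x_*$. After $n_1+j$ steps from $x'$, the decrement is at least $|\Psi^{n_1+j}(x')|\ge(x_*/2)^{3^j}$. This exceeds $\varepsilon$ for $j\le\log_3\log(1/\varepsilon)-O(1)$, which proves (iii).

(iv) By Lemma 2.8, $h(t)<100$ for $0<1-t<1/102$. For $f(x)=x-\log x$, formula (2.4) then gives $x_+\le101x$ when $x<1/102$. Start from $x_0=\delta$. The decrement after $n$ steps exceeds $\frac12$ as long as $101^n\delta<1/102$. □

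Finally, we determine the best constant in the cubic estimate near the solution.

**Theorem 2.11.** *For every member $h$ and for $\mathcal C=\mathcal P,\mathcal S,\mathcal H$,*

$$\lim_{\beta\to0}\frac{\Phi_{\mathcal C}(h,\beta)}{\beta^3}=\max\Big\{|1-4S_2|,\ \frac12\Big\}.$$

*The smallest possible value is $\frac12$, and it is attained exactly when $\frac18\le S_2\le\frac38$.*

**Proof.** Put $\gamma=1-4S_2$, so that $\phi(t)=\gamma t^2+O(t^3)$. Formula (2.4) gives the lower bound $|\gamma|$. The example in (2.6), where $\lambda(x)\sim\sqrt2\,|x|$, gives the lower bound $\frac12$.

For the upper bound let $f\in\mathcal H$. All the following $O$-terms depend only on $h$. The step $d=h(M)u$ satisfies $\|d-u\|=O(\beta^2)$. Hence $d\in\Omega$ for small $\beta$, and $\|M_d-M\|=O(\beta^2)$.

Apply Lemmas 2.3 and 2.4 with $\tau=1$. Then $\|D\|=O(\beta)$, and $R=-\phi(M)u+DQDu$ has norm $O(\beta^3)$. By Lemma 2.4(c),

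$$\lambda(d)\le\|PR\|+O(\beta^4)=\|Ku\|+O(\beta^4),\qquad K=PD^2|_V-(1+\gamma)M_d^2 .$$

Since $PD^2|_V\succeq M_d^2$, we have $K\succeq-|\gamma|\,\|d\|^2I$.

Write $J(d)=[-B,A]$, so that $A^2+B^2\le\|d\|^2$ and $D^2\preceq(A-B)D+AB\,I$. Then

$$PD^2|_V-\tfrac12M_d^2\preceq(A-B)M_d-\tfrac12M_d^2+AB\,I\preceq\tfrac12(A^2+B^2)I .$$

Hence $K\preceq\frac12\|d\|^2I-(\gamma+\frac12)M_d^2\preceq\max\{\frac12,-\gamma\}\|d\|^2I$. Altogether $\|K\|\le\max\{|\gamma|,\frac12\}\|d\|^2$, and the theorem follows. □

## 3. Special cases with examples

### 3.1. *The three classical members*

**Example 3.1** (Chebyshev's method). Let $f\in\mathcal H$ and $\lambda(w_0)=0.99$. By Theorem 2.9, eight steps give $\lambda(w_8)\le0.99^{6561}<10^{-28}$. This holds in every dimension and without damping.

**Example 3.2** (Halley's method). Here $h(t)=1/(1-t)$ and $S_2=\frac14$, so the asymptotic constant has the optimal value $\frac12$. However, the method does not converge on the whole region $\lambda<1$. For the function (2.3), the step stays in $\Omega$ only if $\beta c^2(c+s)<1$. With $c=\frac{24}{25}$, $s=\frac7{25}$ and $\beta=0.88$, the left side exceeds $1.005$.

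**Example 3.3** (The super-Halley method). Here $h(t)=(1-t)/(1-2t)$ and $S_2=\frac12$. The asymptotic constant is $1$, the same as for Chebyshev's method. The step is undefined for $f(x)=x-\log x$ at $x=\frac12$, where $\lambda=\frac12$.

### 3.2. *The role of the higher parameters*

**Example 3.4.** Suppose that $h\le C$ on $[0,1)$ for some $C\ge1$. This is the case whenever only finitely many $S_m$ are nonzero. For $f(x)=x-\log x$, formula (2.4) gives $x_+\le(1+C)x$ when $0<x\le1$. Hence

$$N_{\mathcal P}\big(h,\beta,\tfrac12\big)\ge\log_{1+C}\frac1{2(1-\beta)} .$$

So the doubly logarithmic count of Theorem 2.10(ii) needs infinitely many nonzero parameters.

**Example 3.5.** Theorem 3.8 of [11] is stated for arbitrary nonnegative parameters, but some upper restriction on them is needed for every $\beta>0$. Take the function (2.3) with $t=\beta/2$. If $S_2\ge2\beta^{-3}$ and the other parameters are nonnegative, then $h(t)>2/\beta$. By the proof of Lemma 2.7(b), the first step leaves $\Omega$. None of our proofs uses the theorems of [11].

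## 4. Conclusion

For hyperbolic barriers, the convergence threshold $3-2\sqrt2$ can be raised to its limit $1$ by Chebyshev's method, with the exact majorizing sequence $\beta^{3^n}$. On spectrahedra, every member that keeps the decrement below one needs at least a constant multiple of $\log\frac1{1-\beta}$ steps in the worst case, and Chebyshev's method attains this order. On polyhedra, a member with infinitely many parameters reduces this to $\log_2\log\frac1{1-\beta}+O(1)$. No member whose step stays in the domain throughout the region $\lambda<1$ improves that count by more than an additive constant.

The constants $\kappa$, $4$ and $170$ have not been optimized, and the advantage of $h_*$ is substantial only for $\beta$ very close to one. We have not decided whether a member that lets the decrement exceed one temporarily can be faster on spectrahedra.
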